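# Mirror Langevin Dynamics: the Case of an Inexact Mirror Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Langevin dynamics is written in terms of the second and third derivatives of the mirror map. We show that its behavior is nevertheless controlled by the *values* of the map. Suppose the target is log-concave and two mirror maps differ by a function of oscillation $\epsilon$. Then their Poincaré constants, and all their higher relaxation times, differ by at most $2\epsilon$. Their semigroups at time $t$ differ by $O(\sqrt{\epsilon/t})$ in operator norm. The constant $2$ and the exponent $1/2$ are optimal, the bounds are dimension-free, and the two Hessians need not be comparable. Both results extend to relatively semiconvex potentials. The Mirror Log-Sobolev constant is not stable in this sense, but the mixing time it implies is. As an application, we obtain an unbiased sampler under isoperimetry and relative smoothness, without self-concordance.

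## 1 Introduction

Functional inequalities are attractive hypotheses for sampling because they survive bounded perturbations of the potential. Jiang [12] makes this point for the Mirror Log-Sobolev inequality (Mirror-LSI) and uses that inequality to analyze mirror Langevin algorithms for nonconvex potentials. The dynamics has a second input, the mirror map, which is also often approximated or smoothed. We ask what happens under a bounded perturbation of the mirror map.

### 1.1 Mirror Langevin Dynamics and Its Geometry

For a target $\pi=e^{-f}$ and a convex function $\phi$, the dynamics is

$$dY_t=-\nabla f(X_t)\,dt+\sqrt{2\nabla^2\phi(X_t)}\,dW_t,\qquad Y_t=\nabla\phi(X_t),$$

and the law of $X_t$ solves

$$\partial_t\rho_t=\nabla\cdot\Big(\rho_t[\nabla^2\phi]^{-1}\nabla\log\frac{\rho_t}{\pi}\Big).\tag{1}$$

Two maps are usually compared through $M^{-1}\nabla^2\phi\preceq\nabla^2\psi\preceq M\nabla^2\phi$. Uniform closeness gives no such comparison. For example, take $\phi=|x|^2/2$ and $\psi=\phi+ch\cos(x_1/\sqrt h)$ with $0<c<1$. These maps are within $h$ of each other, while $M\to\infty$ as $c\to1$ and the third derivatives blow up as $h\to0$.

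Nor do fast oscillations of a general metric average out harmlessly. The metrics $(1+\frac12\cos nx_1)I$ converge weakly to $I$, yet their effective diffusivity in the direction $x_2$ is $2/\sqrt3$.

### 1.2 Perturbing the Mirror Map

Hessian metrics behave much better. Let $P^\phi_t$ be the semigroup of (1), and let $\tau_1(\phi)\ge\tau_2(\phi)\ge\cdots$ be its relaxation times. Suppose that $f+\gamma\phi$ is convex and that $\psi-\phi$ has oscillation at most $\epsilon$. Our main results are

$$\|P_t^\psi-P_t^\phi\|_{op}\le100\big(\sqrt{\epsilon/t}+\gamma\epsilon\big),\qquad |\tau_k(\psi)-\tau_k(\phi)|\le\epsilon\big(2+\gamma\tau_k(\phi)\big).$$

The second inequality is sharp for every $\gamma\ge0$. For a log-concave target, an error $\epsilon$ in the mirror map is therefore invisible in $L^2(\pi)$ at times much longer than $\epsilon$. This holds even for piecewise affine $\psi$, whose dynamics is a jump process.

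## 2 Related Work

The dynamics (1) was studied for sampling in [21, 7, 1, 12]. Functional inequalities for a given Hessian metric have been derived from curvature [15] and from Lyapunov functions [5].

The closest comparison results are in Chewi et al. [7, Appendix C]. They change the mirror map either through an ordering of Hessians, or by combining the Brascamp–Lieb inequality with a bounded change of density. The latter gives $\tau_1(\psi)\le e^{\operatorname{osc}(\psi-f)}$. In optimal transport, Delalande and Mérigot [8] use a related argument to bound $\tau_1(\psi)$ by a multiple of $\operatorname{osc}\psi$ on a convex body. They also interpolate linearly between convex potentials, as we do. These oscillation bounds transfer constants certified by Brascamp–Lieb. They do not compare the actual gaps of two arbitrary maps, their higher eigenvalues, or their dynamics.

Under uniform ellipticity, qualitative continuity in $\phi$ follows from H-convergence [18], because $[\nabla^2\phi]^{-1}\nabla\partial_i\phi$ is a constant vector field. Operator-norm rates of the above type are known for uniformly elliptic periodic media [19]. We assume neither periodicity nor uniform ellipticity.

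Our basic computation is the Bochner–Reilly identity for vector fields. The sign we exploit is the infinitesimal form of convexity of entropy along generalized geodesics [2], which also underlies [1]. Our additional step is to use that sign to bound the total variation of the derivative of the energy with respect to the mirror map.

The jump rates in Section 4.3 are those of finite volume schemes [9] and semi-discrete transport [14]. For their Euclidean scaling limits and spectral gaps, see [4, 22].

The scheme in Section 4.4 follows the Gibbs-and-rejection pattern of the proximal sampler [16] and its non-Euclidean variants [10, 5]. The chain in [5] is analyzed under uniform convexity and bounds on higher derivatives of $\phi$. The high-accuracy mirror sampler in [6] assumes self-concordance and a relatively convex, Lipschitz and smooth potential.

## 3 Notation and Assumptions

**Notation** Let $\Omega\subseteq\mathbb R^d$ be open and convex, and let $\pi=e^{-f}dx$ be a probability measure on $\Omega$ with $f\in C^\infty(\Omega)$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$. We write

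$$K[v,v]=v^\top Kv,\qquad \operatorname{osc}\eta=\sup\eta-\inf\eta,\qquad \operatorname{div}_\pi v=\nabla\cdot v-\nabla f\cdot v.$$

The letter $C$ denotes a universal constant.

A *mirror map* is any $\phi\in C^2(\Omega)$ with $\nabla^2\phi\succ0$. It need not be of Legendre type. Its Bregman divergence is $D_\phi$, and its Dirichlet form is

$$\mathcal E_\phi(u)=\int\nabla u^\top[\nabla^2\phi]^{-1}\nabla u\,d\pi,$$

defined for all $u\in L^2(\pi)\cap H^1_{loc}(\Omega)$ of finite energy. This form is closed. Let $A_\phi\ge0$ be its self-adjoint operator and set $P_t^\phi=e^{-tA_\phi}$. Then $d\rho_t/d\pi=P_t^\phi(d\rho_0/d\pi)$ is the solution of (1) with no flux through the boundary.

For $k\ge1$, the relaxation times are defined by

$$\frac1{\tau_k(\phi)}=\lambda_k(\phi)=\inf_{\dim V=k+1}\ \sup_{0\ne u\in V}\frac{\mathcal E_\phi(u)}{\|u\|^2}.$$

Thus $\tau_1$ is the mirror Poincaré constant. We do not assume that the spectrum is discrete. Finally, $R(\rho)=\log\|d\rho/d\pi\|^2$ is the Rényi divergence of order two, which dominates the KL divergence.

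**Assumption 1** ($\gamma$-Relative Semiconvexity). *We have $\nabla^2f\succeq-\gamma\nabla^2\phi$ for some $\gamma\ge0$.*

This is the lower half of the relative Hessian bound in [12, Assumption 7]. Every log-concave target has $\gamma=0$.

**Assumption 2** ($\epsilon$-Closeness). *The mirror map $\psi$ satisfies $\operatorname{osc}(\psi-\phi)\le\epsilon$.*

The number $\epsilon$ need not be small, and no relation between $\nabla^2f$ and $\nabla^2\psi$ is imposed. One may first add any affine function to $\psi$, since this does not change the dynamics.

**Assumption 3** ($\beta$-Mirror-LSI). *For all $u$ of finite energy, $\operatorname{Ent}_\pi(u^2)\le\frac2\beta\mathcal E_\phi(u)$.*

## 4 Stability Analysis

### 4.1 Continuous Time Process: Semigroup and Spectrum

The first lemma removes two derivatives from the perturbation.

**Lemma 1** (Trading the Hessian for the Oscillation). *Let $U$ be a bounded convex domain with smooth boundary and $\bar U\subset\Omega$. Let $v$ be a smooth vector field on $\bar U$, tangent to $\partial U$, whose Jacobian $Dv$ has only real eigenvalues. Suppose $\nabla^2f\succeq-K$ for a continuous $K\succeq0$. Then every $\eta\in C^2(\bar U)$ satisfies*

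$$\Big|\int_U\nabla^2\eta[v,v]\,d\pi\Big|\le\operatorname{osc}(\eta)\int_U\big(2|v\cdot\nabla\operatorname{div}_\pi v|+K[v,v]\big)\,d\pi.$$

*Proof.* Put $z=(\operatorname{div}_\pi v)v+(Dv)v$, and let $\mathbf n$ be the outer normal. We have

$$\nabla^2\eta[v,v]=v\cdot\nabla(v\cdot\nabla\eta)-((Dv)v)\cdot\nabla\eta.$$

Two integrations by parts give

$$\int_U\nabla^2\eta[v,v]\,d\pi=-\int_Uz\cdot\nabla\eta\,d\pi=\int_U\eta\operatorname{div}_\pi z\,d\pi-\int_{\partial U}\eta\,(z\cdot\mathbf n)e^{-f}=:\int\eta\,d\mu.$$

Taking $\eta=1$ shows that the signed measure $\mu$ has total mass zero. Hence $|\int\eta\,d\mu|\le\operatorname{osc}(\eta)\,\mu_-(\bar U)$, where $\mu_-$ is its negative part.

Differentiating $v\cdot\mathbf n=0$ along $v$ gives $-z\cdot\mathbf n=v\cdot(D\mathbf n)v$ on $\partial U$. This is nonnegative because $U$ is convex. In the interior, the product rule gives

$$\operatorname{div}_\pi z=(\operatorname{div}_\pi v)^2+\operatorname{Tr}\big((Dv)^2\big)+2v\cdot\nabla\operatorname{div}_\pi v+\nabla^2f[v,v].$$

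The first two terms are nonnegative, so $\mu_-\le(2|v\cdot\nabla\operatorname{div}_\pi v|+K[v,v])\pi$. $\square$

The Hessian structure enters through the hypothesis on $Dv$. If $\phi$ is smooth and $v=[\nabla^2\phi]^{-1}\nabla u$, then

$$\nabla^2\phi\;Dv=\nabla^2u-\nabla^3\phi[v].\tag{2}$$

The right side is symmetric, so $Dv$ is similar to a symmetric matrix. Only the symmetry of the third derivative is used, and its size never appears.

Now put $\eta=\psi-\phi$, $\phi_\theta=\phi+\theta\eta$ and $G_\theta=\nabla^2\phi_\theta$. Write $\mathcal E_\theta$, $A_\theta$ and $P_t^\theta$ for the associated objects. For $0<\theta<1$ define

$$Q_\theta(u)=-\partial_\theta\mathcal E_\theta(u)=\int\nabla^2\eta[v,v]\,d\pi,\qquad v=G_\theta^{-1}\nabla u.$$

Convexity of the two endpoints gives $-G_\theta/(1-\theta)\preceq\nabla^2\eta\preceq G_\theta/\theta$. Therefore

$$|Q_\theta|\le m_\theta\,\mathcal E_\theta,\qquad m_\theta=\frac1{\min(\theta,1-\theta)}.\tag{3}$$

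On slow modes, Lemma 1 gives a bound proportional to $\epsilon$.

**Lemma 2** (Slow Modes). *Under Assumptions 1–2, let $0<\theta<1$ and let $u$ belong to the spectral subspace of $A_\theta$ for $[0,\Lambda]$. Then*

$$|Q_\theta(u)|\le\epsilon\big((2\Lambda+\gamma)\mathcal E_\theta(u)-\gamma\theta\,Q_\theta(u)\big).$$

Combining Lemma 2 on slow modes with (3) on fast modes yields the main results. The proofs are in Appendix A.

**Theorem 1** (Stability of the Dynamics). *Under Assumptions 1–2, for every $t>0$,*

$$\|P_t^\psi-P_t^\phi\|_{op}\le100\big(\sqrt{\epsilon/t}+\gamma\epsilon\big).$$

**Theorem 2** (Stability of the Spectrum). *Under Assumptions 1–2, for every $k$ with $\tau_k(\phi)<\infty$,*

$$|\tau_k(\psi)-\tau_k(\phi)|\le\epsilon\big(2+\gamma\tau_k(\phi)\big).$$

*Remark.* Let $\pi$ be log-concave, and let $\psi$ be within oscillation $\epsilon$ of $|x|^2/2$. Then the mirror Poincaré constant of $\psi$ equals the ordinary Poincaré constant of $\pi$ up to $\pm2\epsilon$. From a common start $\rho_0$, the two diffusions at time $t$ are within total variation distance $50\sqrt{\epsilon\,\chi^2(\rho_0\|\pi)/t}$.

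### 4.2 Mirror-LSI Under Perturbation

Section 5 shows that an arbitrarily small perturbation can make the Mirror-LSI constant arbitrarily small. Its consequence for mixing survives. The next statement is a perturbed version of the Rényi form of the Log-Sobolev inequality used in [20].

**Proposition 1** (Robust Mixing). *Under Assumptions 1–3, put $T=(1+\gamma\epsilon)/\beta+\epsilon$. Let $\rho=g\pi$ be a probability measure with $g$ in the domain of $\mathcal E_\psi$, and let $R=R(\rho)$. Then*

$$R\le C\,(T+\epsilon R)\,\frac{\mathcal E_\psi(g)}{\|g\|^2}.\tag{4}$$

*Consequently, if $\delta<R_0=R(\rho_0)<\infty$, the $\psi$-dynamics reaches $R(\rho_t)\le\delta$ by time*

$$C\big(T\log(R_0/\delta)+\epsilon R_0\big).$$

*Proof.* We use two standard consequences of Assumption 3 [3, Chapter 5]. First, $\tau_1(\phi)\le1/\beta$. Second, $\|P_s^\phi g\|\le\|g\|_{L^p(\pi)}$ for $p=1+e^{-2\beta s}$.

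Suppose $R\le8$. Theorem 2 gives $\tau_1(\psi)\le2T$, so

$$\frac{\mathcal E_\psi(g)}{\|g\|^2}\ge\frac{1-e^{-R}}{2T}\ge\frac R{18T}.$$

Suppose instead that $R>8$. Set

$$\theta=\frac1{1+800\gamma\epsilon},\qquad s=\frac8{\beta R}+800^2\theta\epsilon.$$

Interpolating the $L^p$ norm between $L^1$ and $L^2$ gives

$$\|P_s^\phi g\|\le e^{-(R/2)\tanh\beta s}\|g\|\le\|g\|/4.$$

Theorem 1, applied to $(\phi,\phi_\theta)$, gives $\|P_s^\theta-P_s^\phi\|_{op}\le1/4$. Since $G_\theta\succeq\theta\nabla^2\psi$, we obtain

$$\mathcal E_\psi(g)\ge\theta\,\mathcal E_\theta(g)\ge\frac\theta s\langle g,(I-P_s^\theta)g\rangle\ge\frac\theta{2s}\|g\|^2.$$

This proves (4). Along the dynamics, $\dot R=-2\mathcal E_\psi(g)/\|g\|^2$. Hence $T\log R+\epsilon R$ decreases at rate at least $2/C$. $\square$

### 4.3 Discretizing the Mirror Map

Since the bounds involve no derivatives of $\psi$, they extend to maps whose Hessian vanishes almost everywhere. In this subsection, $\Omega$ is bounded and $f$ is continuous on $\bar\Omega$.

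Let $\psi=\max_{i\le n}\ell_i$, where $\ell_i$ is affine with slope $y_i$. Assume that every cell $\Omega_i=\{x\in\Omega:\ell_i(x)>\ell_j(x)\ \forall j\ne i\}$ is nonempty. Define

$$F_{ij}=\{x\in\Omega:\ell_i(x)=\ell_j(x)=\psi(x)\},\qquad c_{ij}=\frac1{|y_i-y_j|}\int_{F_{ij}}e^{-f}\,d\mathcal H^{d-1}.$$

Set $\mathcal E_\psi(u)=\sum_{i<j}c_{ij}(u_i-u_j)^2$ if $u$ equals a constant $u_i$ on each cell, and $\mathcal E_\psi(u)=\infty$ otherwise. The semigroup $P_t^\psi$ averages over each cell and then runs the chain with jump rates $c_{ij}/\pi(\Omega_i)$. It preserves $\pi$ exactly, and $\tau_k(\psi)=0$ for $k\ge n$.

**Proposition 2** (Piecewise Affine Mirror Maps). *As $h\to0$, the semigroups of*

$$\psi_h=h\log\sum_ie^{\ell_i/h}+h|x|^2$$

*converge in operator norm to $P_t^\psi$ for each $t>0$, and $\tau_k(\psi_h)\to\tau_k(\psi)$. In particular, Theorems 1 and 2 hold for $\psi$.*

The proof is in Appendix B. For example, $\ell_i(x)=y_i\cdot x-|y_i|^2/2$ produces the Voronoi cells of sites $y_i\in\Omega$, and $|x|^2/2-\psi$ is half the squared distance to the nearest site. If $\pi$ is log-concave and the sites have covering radius $r$, every relaxation time of the chain is within $r^2$ of that of ordinary Langevin dynamics.

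### 4.4 An Unbiased Scheme Under Relative Smoothness

Stability lets us assume isoperimetry for $\phi$ and analyze an algorithm in a nearby geometry adapted to it. Suppose that, for some $\gamma>0$,

$$-\gamma\nabla^2\phi\preceq\nabla^2f\preceq\gamma\nabla^2\phi.\tag{5}$$

Call a countable set $\{x_i\}\subset\Omega$ a *net of multiplicity $N$* if it has two properties:

- Every $x\in\Omega$ satisfies $\gamma D_\phi(x,x_i)\le1$ for some $i$.
- The sets $B_i=\{x:\gamma D_\phi(x,x_i)<2\}$ are locally finite in $\Omega$ and cover each point at most $N$ times.

Put $q=\max(3,\log_2N)$ and define weights

$$p_i(x)\propto\big(2-\gamma D_\phi(x,x_i)\big)_+^q,\qquad\sum_ip_i(x)=1.$$

One iteration is

$$\text{draw }i\sim p(X_k),\qquad\text{then draw }X_{k+1}\text{ with density proportional to }p_i\,e^{-f}.\tag{6}$$

For the second draw, propose from the density proportional to $p_i(x)e^{-\nabla f(x_i)\cdot x}$. Accept with probability

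$$\exp\big(-2-f(x)+f(x_i)+\nabla f(x_i)\cdot(x-x_i)\big).$$

By (5), this lies in $[e^{-4},1]$ on $B_i$. An iteration therefore uses one gradient and $O(1)$ values of $f$ in expectation.

**Proposition 3** (Convergence Guarantee). *Under (5), the chain (6) preserves $\pi$ and satisfies*

$$\chi^2(\rho_k\|\pi)\le\Big(1+\frac1{10q(1+\gamma\tau_1(\phi))}\Big)^{-k}\chi^2(\rho_0\|\pi).$$

*If Assumption 3 also holds and $2\delta\le R_0=R(\rho_0)<\infty$, then $R(\rho_k)\le\delta$ as soon as*

$$k\ge Cq\Big(\big(1+\tfrac\gamma\beta\big)\log\tfrac{R_0}\delta+R_0\Big).$$

The proof is in Appendix C. The forward scheme of [12, Proposition 3] takes $\tilde O(M\gamma^2d/\beta^2\delta)$ iterations, where $M$ is a global Hessian ratio. Proposition 3 is linear in $\gamma/\beta$ and logarithmic in $1/\delta$. It needs no Hessian ratio, self-concordance or Lipschitz bound. It does need function values and a start with finite Rényi divergence.

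For example, let $\phi$ be negative entropy on the $d$-dimensional simplex, which is not self-concordant. Put $m=\lceil\gamma(d+1)\rceil$. Round each coordinate of $x$ up to a multiple of $1/m$ and renormalize to obtain $x'$. Then

$$D_\phi(x,x')\le\log\big(1+(d+1)/m\big)\le1/\gamma.$$

At most $\binom{m+d+1}{d+1}$ points arise this way, so $q=O(d\log(2+\gamma))$.

## 5 Sharpness Examples

**Theorem 2 is sharp for every $\gamma$.** On $\Omega=(-1,1)$, integrating the equation $A_\phi u=g$ once gives

$$\tau_1(\phi)=\sup_{\|g\|=1,\ \int g\,d\pi=0}\ \int e^{f(x)}\Big(\int_x^1g\,d\pi\Big)^2\phi''(dx).\tag{7}$$

For $s,b\in(0,1)$, take

$$f=-\gamma|x|+\text{const},\qquad\phi=|x|,\qquad\psi=(1-s)|x|+s(|x|-b)_+,\qquad\epsilon=sb.$$

Mollifying all three functions with one kernel, and adding a small common quadratic to $\phi$ and $\psi$, gives smooth data satisfying Assumptions 1–2. The integrands in (7) are uniformly bounded and equicontinuous, so this changes (7) by $o(1)$. We may therefore compute with the nonsmooth data.

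At $s=0$, the quadratic form in (7) has rank one and maximizer $g=\operatorname{sign}$. Put $w(x)=e^{f(x)}\pi((x,1))^2$ for $x\ge0$. First-order perturbation of a simple eigenvalue gives

$$\tau_1(\phi)=2w(0),\qquad\tau_1(\psi)=2w(0)+2s\big(w(b)-w(0)\big)+O(s^2).$$

Moreover, $w'(0+)=-1-\gamma w(0)$. Letting $s\to0$ and then $b\to0$ yields

$$\frac{\tau_1(\phi)-\tau_1(\psi)}\epsilon\longrightarrow2+\gamma\tau_1(\phi).$$

**The square root in Theorem 1 is necessary.** Let $\pi$ be uniform on $(0,1)$ and $\phi=x^2/2$. Let $\psi$ be the Voronoi map with $n$ equal cells and sites at their midpoints, so $\epsilon=1/(8n^2)$. The range of $P_1^\psi$ consists of step functions. The first nonconstant Neumann eigenfunction is at distance of order $1/n$ from these. Hence $\|P_1^\psi-P_1^\phi\|_{op}\ge\sqrt\epsilon/C$. By Proposition 2, the same holds for the smooth maps $\psi_h$ with $h$ small.

**Mirror-LSI is not stable.** Keep the same $\pi$ and $\phi$, which satisfy Assumption 3. Fix $\epsilon>0$, and take $u=e^{-x/b}$ and $\psi=\phi+\epsilon u$. As $b\to0$,

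$$\mathcal E_\psi(u)\le\frac b\epsilon,\qquad\|u\|^2\sim\frac b2,\qquad\operatorname{Ent}_\pi(u^2)\sim\frac b2\log\frac1b.$$

The Mirror-LSI constant of $\psi$ therefore tends to zero. Taking $g$ proportional to $u$ also shows that the term $\epsilon R$ in (4) is necessary.

## 6 Discussion

For log-concave targets, the oscillation of $\psi-\phi$ acts as a time scale beyond which the two dynamics agree. To preserve relaxation times, it is enough to keep the mirror map convex and approximate its values. Its Hessian need not be approximated.

There are two limitations. Theorem 1 is an $L^2$ statement and does not compare laws started from a single point. Proposition 3 counts only queries to $f$: computing the weights and drawing the proposals may take exponential time for a general net. For the Euclidean map, much better dependence on the dimension is known [11]. It would be useful to identify non-Euclidean maps for which (6) can be implemented efficiently.

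## References

[1] K. Ahn, S. Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. NeurIPS, 2021.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] A. Bou-Rabee, E. Gwynne. Random walk on sphere packings and Delaunay triangulations in arbitrary dimension. arXiv:2405.11673.

[5] B. Capdeville, Y.-H. Kim, S. Pal. Mirror Langevin diffusions: Convergence rates and Markov chain approximations. arXiv:2607.22892.

[6] F. Chen, S. Chewi, A. Rakhlin, M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[7] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet, A. Stromme. Exponential ergodicity of mirror-Langevin diffusions. NeurIPS, 2020.

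[8] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.

[9] R. Eymard, T. Gallouët, R. Herbin. Finite volume methods. *Handbook of Numerical Analysis* VII, 2000.

[10] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. COLT, 2023.

[11] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.

[12] Q. Jiang. Mirror Langevin Monte Carlo: the case under isoperimetry. NeurIPS, 2021.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.

[14] J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 2019.

[15] A. Kolesnikov, E. Milman. Riemannian metrics on convex sets with applications to Poincaré and log-Sobolev inequalities. arXiv:1510.02971.

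[16] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[17] U. Mosco. Composite media and asymptotic Dirichlet forms. *J. Funct. Anal.*, 1994.

[18] F. Murat, L. Tartar. H-convergence. In *Topics in the Mathematical Modelling of Composite Materials*, 1997.

[19] T. Suslina. On homogenization of periodic parabolic systems. *Funct. Anal. Appl.*, 2004.

[20] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS, 2019.

[21] K. S. Zhang, G. Peyré, J. Fadili, M. Pereyra. Wasserstein control of mirror Langevin Monte Carlo. COLT, 2020.

[22] Uniform spectral gaps and long-time error estimates for Voronoi discretizations of the Fokker–Planck equation. arXiv:2612.42865.

## A Proofs for Section 4.1: Semigroup and Spectrum

Closed nonnegative forms $\mathcal E^n$ converge to $\mathcal E$ in the sense of Mosco if the following hold:

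- Whenever $u_n\rightharpoonup u$, we have $\liminf\mathcal E^n(u_n)\ge\mathcal E(u)$.
- Each $u$ is a strong limit of some $u_n$ with $\limsup\mathcal E^n(u_n)\le\mathcal E(u)$.

This is equivalent to strong resolvent convergence [17]. For densely defined forms, it implies that $\chi(A^n)\to\chi(A)$ strongly for every bounded continuous $\chi$.

*Proof of Lemma 2.* Exhaust $\Omega$ by increasing smooth bounded convex domains $U_n$ with $\bar U_n\subset\Omega$. Mollify $\phi$ and $\psi$ with a common kernel to obtain smooth $\phi^n,\psi^n$ on $\bar U_n$. Choose the kernel so narrow that their Hessians are within a factor $1+1/n$ of the original ones. With $\eta^n=\psi^n-\phi^n$ and $\gamma_n=(1+1/n)\gamma$, we have

$$\operatorname{osc}\eta^n\le\epsilon,\qquad\nabla^2f\succeq-\gamma_n\nabla^2\phi^n\quad\text{on }U_n.$$

Put $G^n=\nabla^2(\phi^n+\theta\eta^n)$. Define $\mathcal E^n$ and $Q^n$ as before, but integrating only over $U_n$, for $u\in L^2(\pi)$ with $u|_{U_n}\in H^1(U_n)$. The operator $A^n$ is the direct sum of a smooth elliptic Neumann operator on $U_n$ and the zero operator outside.

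Let $u_n$ have $A^n$-spectrum in $[0,\Lambda']$. On $U_n$ it is a finite sum of eigenfunctions, so it is smooth up to the boundary. The field $v=(G^n)^{-1}\nabla u_n$ is tangent to $\partial U_n$ and satisfies $\operatorname{div}_\pi v=-A^nu_n$. Its Jacobian has real eigenvalues by (2). Cauchy–Schwarz gives

$$\int_{U_n}|v\cdot\nabla\operatorname{div}_\pi v|\,d\pi\le\sqrt{\mathcal E^n(u_n)\,\mathcal E^n(A^nu_n)}\le\Lambda'\mathcal E^n(u_n).$$

Apply Lemma 1 with $K=\gamma_n\nabla^2\phi^n=\gamma_n(G^n-\theta\nabla^2\eta^n)$. This yields

$$|Q^n(u_n)|\le\epsilon\big((2\Lambda'+\gamma_n)\mathcal E^n(u_n)-\gamma_n\theta\,Q^n(u_n)\big).\tag{8}$$

The forms $\mathcal E^n$ converge to $\mathcal E_\theta$ in the sense of Mosco. Constant sequences give the upper bound, and weak lower semicontinuity on each fixed $U_m$ gives the lower bound.

Now let $u$ be as in the lemma, and fix $\Lambda'>\Lambda$. Choose a continuous $\chi$ equal to $1$ on $[0,\Lambda]$ and to $0$ on $[\Lambda',\infty)$. Then $u_n=\chi(A^n)u\to u$. Applying strong convergence to the function $\lambda\chi(\lambda)^2$ also gives $\mathcal E^n(u_n)\to\mathcal E_\theta(u)$.

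The fields $\xi_n=\mathbf 1_{U_n}(G^n)^{-1/2}\nabla u_n$ therefore converge weakly to $G_\theta^{-1/2}\nabla u$, with convergence of norms. Hence they converge strongly in $L^2(\pi)$. Finally,

$$Q^n(u_n)=\int_{U_n}\big((G^n)^{-1/2}\nabla^2\eta^n(G^n)^{-1/2}\big)[\xi_n,\xi_n]\,d\pi.$$

The matrices here have norm at most $m_\theta$ and converge pointwise. Thus $Q^n(u_n)\to Q_\theta(u)$. Pass to the limit in (8), and then let $\Lambda'\downarrow\Lambda$. $\square$

The forms $\mathcal E_\theta$ with $0<\theta<1$ have a common domain. Expanding $G_{\theta+h}^{-1}$ in a Neumann series for $|h|<1/m_\theta$ shows that they form an analytic family of type (B), with

$$\big|\mathcal E_{\theta+h}-\mathcal E_\theta+hQ_\theta\big|\le O(h^2)\,\mathcal E_\theta.\tag{9}$$

The semigroups of such a family are differentiable in operator norm [13, Sections VII.4 and IX.2]. Writing $\dot P=\partial_\theta P_t^\theta$ and polarizing $Q_\theta$, Duhamel's formula reads

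$$\langle g,\dot Pg'\rangle=\int_0^tQ_\theta(P_s^\theta g,P_{t-s}^\theta g')\,ds.\tag{10}$$

*Proof of Theorem 1.* We may assume $\gamma\epsilon\le1/2$, since otherwise the bound is trivial. By Lemma 2, (3) and polarization, any $u,u'$ with spectrum in $[0,\Lambda]$ satisfy

$$|Q_\theta(u,u')|\le\omega(\Lambda)\sqrt{\mathcal E_\theta(u)\mathcal E_\theta(u')},\qquad\omega(\Lambda)=\min(4\epsilon\Lambda,m_\theta)+2\gamma\epsilon.\tag{11}$$

For $j\ge0$, let $E_j$ be the spectral projection of $A_\theta$ onto $[0,4^j/t]$. Set $E_{-1}=0$ and $\Pi_j=E_j-E_{j-1}$. Then

$$E_J\dot PE_J=\sum_{j\le J}\big(\Pi_j\dot PE_j+E_{j-1}\dot P\Pi_j\big).$$

Since $\dot P$ is self-adjoint and $E_J\to I$ strongly,

$$\|\dot P\|_{op}\le2\sum_{j\ge0}\|\Pi_j\dot PE_j\|_{op}.$$

For $\|g\|=1$, the spectral theorem gives

$$\mathcal E_\theta(P_s^\theta g)\le\frac1{2es},\qquad\mathcal E_\theta(P_s^\theta\Pi_jg)\le\frac{e^{-4^{j-1}s/t}}{es}\quad(j\ge1).$$

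Inserting these bounds into (10) and (11), we find for $j\ge1$

$$\|\Pi_j\dot PE_j\|_{op}\le\frac{\omega(4^j/t)}{\sqrt2\,e}\int_0^t\frac{e^{-4^js/(8t)}}{\sqrt{s(t-s)}}\,ds\le2.1\cdot2^{-j}\omega(4^j/t).$$

For the last step, substitute $s=t\sin^2a$, use $\sin a\ge0.63a$, and bound by a Gaussian integral. The same final bound holds for $j=0$, by the first energy estimate alone.

Splitting a geometric sum at its largest term gives $\sum_{j\ge0}\min(a2^j,m2^{-j})\le4\sqrt{am}$. Therefore

$$\|\partial_\theta P_t^\theta\|_{op}\le34\sqrt{m_\theta\epsilon/t}+17\gamma\epsilon.$$

The right side is integrable over $(0,1)$, because $\int_0^1\sqrt{m_\theta}\,d\theta=2\sqrt2$. So $P_t^\theta$ has norm limits at both endpoints, and these limits differ by at most $100(\sqrt{\epsilon/t}+\gamma\epsilon)$.

It remains to identify the limits. As $\theta\to0$, the inequality $\mathcal E_\theta\le\mathcal E_\phi/(1-\theta)$ and local lower semicontinuity give Mosco convergence to $\mathcal E_\phi$. The limit is therefore $P_t^\phi$. The same argument applies at $\theta=1$. $\square$

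This proof gives norm continuity at $\theta=1$ whenever $\gamma\epsilon<1$. Only the constants in (11) change, by a factor of at most $(1-\gamma\epsilon)^{-1}$.

*Proof of Theorem 2.* Write $\lambda(\theta)=\lambda_k(\phi_\theta)$ and $\tau=1/\lambda$. The number $e^{-\lambda(\theta)}$ is a max–min value of $P_1^\theta$, so it is continuous under norm convergence. Theorem 1, applied to $(\phi,\phi_\theta)$, shows that $\tau(\theta)\to\tau(0)$ as $\theta\to0$. By (3) and (9), $\tau$ is then finite and locally Lipschitz on $(0,1)$.

Fix $\theta$ and $\Lambda>\lambda(\theta)$. Decompose $u=u_1+u_2$, where $u_1$ has spectrum in $[0,\Lambda]$ and $u_2$ has spectrum in $(\Lambda,\infty)$. Lemma 2 gives

$$-a_-\mathcal E_\theta(u_1)\le Q_\theta(u_1)\le a_+\mathcal E_\theta(u_1),\qquad a_\pm=\frac{\epsilon(2\Lambda+\gamma)}{1\pm\gamma\epsilon\theta}.$$

Here and below, bounds derived from $a_-$ are asserted only when $\gamma\epsilon<1$. For $h>0$, (3) controls the cross term:

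$$2h|Q_\theta(u_1,u_2)|\le m_\theta\big(h^{3/2}\mathcal E_\theta(u_1)+h^{1/2}\mathcal E_\theta(u_2)\big).$$

Together with (9), this shows that, uniformly in $u$,

$$\begin{aligned}\mathcal E_{\theta+h}(u)&\ge(1-a_+h-o(h))\,\mathcal E_\theta(u_1)+(1-o(1))\,\mathcal E_\theta(u_2),\\ \mathcal E_{\theta+h}(u)&\le(1+a_-h+o(h))\,\mathcal E_\theta(u_1)+(1+o(1))\,\mathcal E_\theta(u_2).\end{aligned}$$

Each form on the right is a direct sum over the two spectral subspaces. Since $\lambda(\theta)<\Lambda$, for small $h$ its $k$-th min–max value is $\lambda(\theta)$ times its first coefficient. Thus $-a_+\lambda\le\lambda'\le a_-\lambda$ at every point of differentiability. Letting $\Lambda\downarrow\lambda(\theta)$ gives

$$-\frac{\epsilon(2+\gamma\tau)}{1-\gamma\epsilon\theta}\le\tau'\le\frac{\epsilon(2+\gamma\tau)}{1+\gamma\epsilon\theta}.$$

The right inequality says that $(\tau-2\epsilon\theta)/(1+\gamma\epsilon\theta)$ is nonincreasing. Also $\tau(1)\le\tau(\theta)/\theta$, because $\nabla^2\psi\preceq G_\theta/\theta$. Letting $\theta\to1$, we get

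$$\tau(1)\le(1+\gamma\epsilon)\tau(0)+2\epsilon.$$

If $\gamma\epsilon<1$, the left inequality says that $(\tau+2\epsilon\theta)/(1-\gamma\epsilon\theta)$ is nondecreasing. Norm continuity at $\theta=1$ then gives

$$\tau(1)\ge(1-\gamma\epsilon)\tau(0)-2\epsilon.$$

If $\gamma\epsilon\ge1$, this last inequality is trivial. $\square$

## B Proof for Section 4.3: Discretizing the Mirror Map

*Proof of Proposition 2.* Write $\mathcal E^h=\mathcal E_{\psi_h}$, and note that $\psi_h\to\psi$ uniformly on $\Omega$. We prove Mosco convergence and then strengthen it by compactness.

*Upper bound.* Given values $u_i$, put $p_i=e^{\ell_i/h}/\sum_je^{\ell_j/h}$ and $u^h=\sum_ip_iu_i$. These functions converge in $L^2(\pi)$ to the corresponding step function. Moreover,

$$\nabla u^h=h^{-1}\operatorname{Cov}_p(u,y),\qquad\nabla^2\psi_h\succeq h^{-1}\operatorname{Cov}_p(y).$$

By Cauchy–Schwarz,

$$\mathcal E^h(u^h)\le\frac1h\int\operatorname{Var}_p(u)\,d\pi=\sum_{i<j}(u_i-u_j)^2\,\frac1h\int p_ip_j\,d\pi.$$

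Use $s=(\ell_i-\ell_j)/h$ as the coordinate normal to the hyperplane $\{\ell_i=\ell_j\}$. We have $p_ip_j\le e^s/(1+e^s)^2$, and this bound has integral one in $s$. At points of the hyperplane where another $\ell_l$ is strictly larger, $p_ip_j\to0$ for fixed $s$. The hyperplane meets $\Omega$, so its intersection with $\partial\Omega$ has zero $\mathcal H^{d-1}$-measure. Dominated convergence gives $\limsup h^{-1}\int p_ip_j\,d\pi\le c_{ij}$.

*Lower bound.* Let $u^h\rightharpoonup u$ with bounded energies. For $v\in C_c^\infty(\Omega;\mathbb R^d)$, completing the square gives

$$\mathcal E^h(u^h)\ge-2\int u^h\operatorname{div}_\pi v\,d\pi-\int\nabla^2\psi_h[v,v]\,d\pi.$$

Because all cells are nonempty, distinct faces overlap in $\mathcal H^{d-1}$-null sets. Put $\mathbf n_{ij}=(y_i-y_j)/|y_i-y_j|$. The Hessians converge as distributions, so

$$\liminf\mathcal E^h(u^h)\ge-2\int u\operatorname{div}_\pi v\,d\pi-\sum_{i<j}|y_i-y_j|\int_{F_{ij}}(v\cdot\mathbf n_{ij})^2e^{-f}.$$

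Taking arbitrary multiples of fields supported in one cell forces $u$ to be constant on that cell. The first term on the right then equals $2\sum_{i<j}(u_i-u_j)\int_{F_{ij}}(v\cdot\mathbf n_{ij})e^{-f}$. Let $v\cdot\mathbf n_{ij}$ approximate $(u_i-u_j)/|y_i-y_j|$ on the relative interior of each face. The right side tends to $\mathcal E_\psi(u)$.

*Compactness.* We claim that any sequence $u^h$, with $h\to0$ and bounded norms and energies, is precompact. Since $f$ is bounded, it suffices to prove this for constant $f$. In that case Theorem 1 applies with $\gamma=0$ to any two of the maps $\psi_h$. The compact operators $P_t^{\psi_h}$ are therefore Cauchy in norm, and their limit is compact. The claim follows from $\|u^h-P_t^{\psi_h}u^h\|^2\le t\,\mathcal E^h(u^h)$, since $t$ is arbitrary.

*Conclusion.* The function $(I+A_{\psi_h})^{-1}g^h$ minimizes $\mathcal E^h(u)+\|u\|^2-2\langle g^h,u\rangle$. If $g^h\rightharpoonup g$, the three steps show that these minimizers converge strongly to the minimizer for $\mathcal E_\psi$ and $g$. The limiting resolvent has finite rank, so the resolvents converge in norm. Their eigenvalues converge, and continuous functional calculus gives norm convergence of the semigroups. Finally, apply Theorems 1 and 2 to $(\phi,\psi_h)$ and let $h\to0$. $\square$

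## C Proof for Section 4.4: An Unbiased Scheme

*Proof of Proposition 3.* We construct a mirror map adapted to the weights. Put

$$s_i=\big(2-\gamma D_\phi(\cdot,x_i)\big)_+,\qquad S=\Big(\sum_is_i^q\Big)^{1/q},\qquad\psi=\phi+\frac S{3\gamma}.$$

Since $q\ge3$, the function $S$ is $C^2$. The net properties give $1\le S\le2N^{1/q}\le4$. Thus $\operatorname{osc}(\psi-\phi)\le1/\gamma$.

Write $a_i=s_i/S$, so that $p_i=a_i^q$. Where $a_i>0$, put $w_i=\nabla s_i/a_i$, and let $\bar w=\sum_ip_iw_i$. On $B_i$ we have $\nabla^2s_i=-\gamma\nabla^2\phi$. Differentiation gives

$$\nabla S=\bar w,\qquad\nabla p_i=\frac qSp_i(w_i-\bar w),\qquad\nabla^2S=\frac{q-1}S\operatorname{Cov}_p(w)-\gamma\Big(\sum_ia_i^{q-1}\Big)\nabla^2\phi.$$

By Hölder's inequality, $\sum_ia_i^{q-1}\le N^{1/q}\le2$. Hence

$$\nabla^2\psi\succeq\frac13\nabla^2\phi+\frac{q-1}{3\gamma S}\operatorname{Cov}_p(w)\succ0.$$

So $\psi$ is a mirror map satisfying Assumption 2 with $\epsilon=1/\gamma$.

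For any numbers $u_i$, the function $g=\sum_ip_iu_i$ has gradient $\nabla g=(q/S)\operatorname{Cov}_p(u,w)$. Cauchy–Schwarz gives

$$\nabla g^\top[\nabla^2\psi]^{-1}\nabla g\le\frac{3\gamma q^2}{(q-1)S}\operatorname{Var}_p(u)\le5q\gamma\operatorname{Var}_p(u).\tag{12}$$

The chain (6) is the Gibbs sampler for the joint law $p_i(x)\pi(dx)$, so it preserves $\pi$. Let $g_k=d\rho_k/d\pi$, and let $u_i=\mathbb E[g_k\mid i]$ under this joint law. Then $g_{k+1}=\sum_ip_iu_i$. Jensen's inequality and (12) give

$$\|g_k\|^2\ge\mathbb E\,u_i^2=\|g_{k+1}\|^2+\int\operatorname{Var}_p(u)\,d\pi\ge\|g_{k+1}\|^2+\frac{\mathcal E_\psi(g_{k+1})}{5q\gamma}.\tag{13}$$

Theorem 2 gives $\tau_1(\psi)\le2\tau_1(\phi)+2/\gamma$. Subtracting one from both sides of (13) and applying the Poincaré inequality for $\psi$ proves the $\chi^2$ bound.

Under Assumption 3, put $\kappa=1+\gamma/\beta$ and $R_k=R(\rho_k)$. Take logarithms in (13) and apply (4). After enlarging $C$, we obtain

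$$R_k-R_{k+1}\ge\frac{R_{k+1}}{Cq(\kappa+R_{k+1})}.$$

Thus $R_k$ falls from at most $2r$ to at most $r$ within $O(q(\kappa+r))$ iterations. Summing over $r=R_0/2,R_0/4,\dots$ until $r\le\delta$ gives the stated bound. $\square$
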